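\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Tight Width Exponents of the Knapsack Search Problem under BT Model with Free Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BT model of Alekhnovich et al.\ describes greedy, backtracking and simple dynamic programming algorithms. For Knapsack with $n$ items, their width lower bound of about $2^{0.5n}$ for adaptive algorithms was raised to $2^{0.66n}$ by Li et al., and then to $2^{0.69n}$. Davis et al.\ strengthened the model by free branching, which lets an algorithm try several orderings without deciding any item. We determine the best exponent in this stronger model for the search problem of finding a packing that reaches a given value. If items carry their indices and numbers have polynomially many bits, the optimal width is
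$$2^{(2-\sqrt2+o(1))n}\approx 2^{0.586n}.$$
The lower bound already holds for filling a knapsack exactly with $(n+3)$-bit weights. It therefore applies to optimization as well, and it gives the lower bound $(1/\epsilon)^{2-\sqrt2-o(1)}$ for approximation ratio $1-\epsilon$. If items carry no indices and weights may repeat, the optimal width is instead $2^{n-O(\sqrt n)}$. The main tool is an inequality that replaces a long convolution of arbitrary distributions on $\Zp$ by a progression of low rank.
\end{abstract}

\section{Introduction}

Unconditional exponential lower bounds for NP-complete problems are known only for restricted classes of algorithms. For each such bound one wants to know whether its exponent is the true one, and whether it survives when the class is enlarged. Alekhnovich et al.\ \cite{A} introduced the BT model and proved a lower bound with exponent $1/2$ for Knapsack. Li, Liu, Peng, Sun and Zhu \cite{L5} reached every exponent below $2/3$ and asked for the best possible bound. Li and Liu \cite{LL} reached $0.694$. In all three results the branches of the computation must read the items in a common order.

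Davis, Edmonds, Impagliazzo and Borodin \cite{D} proposed a stronger model, the prioritized free branching tree. Each branch chooses its own order, and a branch may split merely in order to try several orders. This captures more dynamic programs and is closed under more reductions. It also contains priority algorithms with advice \cite{BLP}, which correspond to branching at the root only. The algorithm can now learn about an item without reading it, by making several guesses and letting the wrong branches die. To our knowledge this device is due to \cite{D}. We know of no earlier result that determines the exponent of Knapsack in this model.

We determine it for the search problem. For indexed items with polynomially many bits it is $2-\sqrt2=0.5857\ldots$ (Theorems \ref{upper} and \ref{lower}). So the exponent $1/2$ of \cite{A} survives free branching and can be improved, while the exponents $2/3$ and $0.694$ for exact filling do not survive. Free branching gives an exponential saving, but it cannot match the $2^{n/2}$ of meet-in-the-middle \cite{HS}. The saving depends on the indices: for multisets of weights the exponent is $1$ (Theorem \ref{anon}).

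\section{A Look at BT Model with Free Branching}

\subsection{The model}

An instance consists of $n$ data items. The algorithm is told $n$ and the global parameters, such as the capacity, in advance. Its computation is a forest that starts with a finite list of roots on level $0$.

Every node $u$ on a level $j<n$ has an ordering of all possible data items. It \emph{reads} the first item in this ordering that belongs to the instance and has not been read on the path to $u$. Depending only on $u$ and this item, it gets a finite, possibly empty, list of children. Each child is labelled with an irrevocable decision, accept or reject, on the item just read. A node is identified with its history, that is, with its root, the items read and the positions of the children taken. The nodes on level $n$ are complete solutions, and the algorithm succeeds if one of them is a correct answer.

Several children may carry the same decision. This is \emph{free branching}. With one root and distinct decisions we get the fully adaptive BT model of \cite{A}. If moreover the orderings do not depend on the decisions, we get the adaptive model.

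The \emph{width} is the largest number of nodes on one level, over all instances, solvable or not. The orderings and the lists of children may be arbitrary functions of the history.

\subsection{Strategy for the bounds}

The proofs in \cite{A,L5,LL} play a game against a single sequence of orderings and exhibit many indispensable partial solutions. Here there are exponentially many sequences, so we use a random instance with a planted solution.

Informally, the constant arises as follows. Let the width be $2^k$ and let $m=n-k$. As long as the algorithm cannot discard partial solutions, it spends a factor $2^j$ of its width on them at level $j$. The remaining factor buys $k-j$ bits about the unread items. It runs out of room at level $k$, having learned about $k^2/2$ bits. To discard a partial solution it must rule out $2^m$ completions, and this takes about $m$ bits on each of $m$ items. The equation $k^2/2=m^2$ gives $k=(2-\sqrt2)n$.

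The difficult point is that fewer bits are useless even when the questions are arbitrary and adapted to the instance. This is the role of Proposition \ref{smooth}.

\section{Tight Bounds for Knapsack}

We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$, and $\log$ has base $2$.

\medskip
\noindent\textbf{Knapsack Search Problem} \cite{GJ}

\noindent Input: non-negative integer weights $x_1,\dots,x_n$ and values $v_1,\dots,v_n$, a capacity $N$ and a goal $V$.

\noindent Output: a set $S\subseteq[n]$ with $x(S)\le N$ and $v(S)\ge V$, if there is one.

\medskip
\noindent\textbf{Exact Filling Problem $(n,N)$}

\noindent Input: non-negative integer weights $x_1,\dots,x_n$ and a capacity $N$.

\noindent Output: a set $S\subseteq[n]$ with $x(S)=N$, if there is one.

\medskip
The second problem is the case $v_i=x_i$, $V=N$ of the first. It is also solved by every algorithm for Simple Knapsack, which asks to maximize $x(S)$ subject to $x(S)\le N$. Except in Section \ref{secanon}, the data items are $(i,x_i,v_i)$ and $(i,x_i)$ respectively.

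\subsection{Upper bound for exact algorithms}

The hard instances of \cite{A,L5,LL} all have optimum $N$, and the strongest of these results reads as follows.

\begin{theorem}[Li and Liu \cite{LL}]
For large $n$ and sufficiently large $N$, every adaptive BT algorithm for Exact Filling $(n,N)$ has width at least $2^{0.69n}$.
\end{theorem}

Their adversary also works for indexed items: it deletes, in addition, all items whose index has been used. Free branching goes below this bound.

\begin{theorem}\label{upper}
The Knapsack Search Problem with indexed items and numbers smaller than $2^L$ has a free branching algorithm of width $(nL)^{O(1)}\,2^{(2-\sqrt2)n}$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Put $k=\lceil(2-\sqrt2)n\rceil+1$ and $m=n-k$. Then $k\ge\sqrt2(m+1)$, so $k(k+1)/2\ge m(m+1)$.

\step{1. Passing to equations.}
We use the idea of \cite{NLZ}. For $0\le \ell\le L$ let
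$$f_\ell(S)=\lfloor N/2^\ell\rfloor-\sum_{i\in S}\lfloor x_i/2^\ell\rfloor,\qquad
g_\ell(S)=\sum_{i\in S}\lfloor v_i/2^\ell\rfloor-\lfloor V/2^\ell\rfloor .$$
We have $f_L=0$ and $f_\ell\le 2f_{\ell+1}+n$, and $f_\ell\ge n$ implies $f_0\ge0$. Considering the largest $\ell$ with $f_\ell\ge n$, we see that $f_0\ge0$ if and only if $0\le f_0<n$ or $n\le f_\ell<3n$ for some $\ell$. The same holds for $g$.

So $S$ is a solution if and only if it satisfies one of $O(n^2L^2)$ systems $f_\ell(S)=a$, $g_{\ell'}(S)=a'$. Such a system is equivalent to $(f_\ell(S)-a)+5n2^L(g_{\ell'}(S)-a')=0$. This is an equation $y(S)=T$, where the integer $y_i$ depends only on item $i$, and $|y(S)-T|<2^{L'}$ for all $S$, with $L'=O(L+\log n)$.

\step{2. Choosing moduli.}
Fix an equation. There are $\Omega(2^m/m)$ primes $q$ between $2^m$ and $2^{m+1}$, and at most $L'/m$ of them divide a given nonzero $y(S)-T$. Call $q$ good for an instance if at most $B$ sets satisfy $y(S)\equiv T \pmod q$ but $y(S)\ne T$. By Markov's inequality, for a suitable integer $B=O(L'2^k)$ at least half of the primes are good. There are $2^{2nL}$ instances, so some list of $2nL+1$ primes contains a good prime for every instance. We run Step 3 with separate roots for each equation and each prime on its list.

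\step{3. Learning the residues.}
Write the residues $y_i \bmod q$, for $i>k$, as a string of $m(m+1)$ bits. A node on level $j<k$ holds decisions on items $1,\dots,j$, a verified prefix of the string, and a guess of its next $k-j$ bits (or of all remaining bits, if there are fewer). Its ordering starts with all items of index greater than $k$ that contradict the guess. These are followed by all items of index $j+1$.

If the guess is wrong, the node reads a contradicting item and gets no children. If it is right, the node reads item $j+1$. For $j<k-1$ it then gets one child for each decision and each next guess. Hence level $j<k$ has at most $2^j2^{k-j}=2^k$ nodes.

The nodes that read item $k$ know all residues $y_1,\dots,y_n \bmod q$. They compute the same list: the lexicographically first $B+1$ solutions of $y(S)\equiv T\pmod q$, or all of them if there are fewer. From now on the items are read by index, and a child is created only if its decisions agree with a member of this list. So each later level has at most $B+1$ nodes. If the equation is solvable and $q$ is good, the list contains a true solution.
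\end{proof}

\subsection{Lower bound for exact algorithms}

\begin{theorem}\label{lower}
For every $c<2-\sqrt2$ and all large $n$ there is a capacity $N\le n2^{n+3}$ such that every free branching algorithm for Exact Filling $(n,N)$, with indexed items and weights smaller than $2^{n+3}$, has width greater than $2^{cn}$.
\end{theorem}

A \emph{progression of rank $h$} in $\Zp$ is a set $Q=\{\sum_{i=1}^h a_iz_i: 0\le a_i<K\}$, where $z_i\in\Zp$ and $K\le p$. Let $u_Q$ be the uniform distribution on $Q$. For a distribution $\mu$, the largest point mass is $\|\mu\|_\infty$, and $*$ denotes convolution. The following inequality is proved in Section \ref{secsmooth}.

\begin{proposition}\label{smooth}
For all $\zeta,\delta>0$ and all large primes $p$ the following holds. Let $\lambda,\mu_1,\dots,\mu_r$ be distributions on $\Zp$ with $r\ge\zeta\ln p$ and $\|\mu_i\|_\infty\le1/M$ for all $i$. Then there is a progression $Q$ of rank at most $\delta\ln p$ such that $|Q|\ge Mp^{-\delta}$ and
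$$\|\lambda*\mu_1*\dots*\mu_r\|_\infty\le p^{\delta}\,\|\lambda*u_Q\|_\infty .$$
\end{proposition}

There are few enough such progressions for a union bound. For the rest of this section fix a prime $2^{n+2}<p<2^{n+3}$ and identify $\Zp$ with $\{0,\dots,p-1\}$. Given $x_I=(x_i)_{i\in I}$, let $\lambda_I$ be the distribution of $x(S)\bmod p$ for a uniform subset $S\subseteq I$.

\begin{lemma}\label{spread}
Fix $\zeta,\gamma\in(0,1)$ and let $r=\lceil\zeta n\rceil$. Call $x_I$ \emph{spread} if
$$\|\lambda_I*\mu_1*\dots*\mu_r\|_\infty\le 2^{\gamma n}/p$$
for all distributions $\mu_i$ with $\|\mu_i\|_\infty\le2^{|I|}/p$. For uniform $x\in\Zp^n$, with probability $1-2^{-\Omega(n^2)}$ the vector $x_I$ is spread for every $I\subseteq[n]$.
\end{lemma}

\begin{proof}
Let $a=\lfloor\gamma n/2\rfloor$ and $\delta=\gamma^2/100$. Fix $I$, a progression $Q$ of rank at most $\delta n$, and $\tau\in\Zp$. Let $X$ count the sets $S\subseteq I$ with $x(S)\in\tau-Q$, and put $\alpha=2^{|I|}|Q|/p$.

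Sets with linearly independent indicator vectors over $\Zp$ have independent uniform sums. So the expected number of linearly independent ordered $a$-tuples of counted sets is at most $\alpha^a$. A subspace of dimension $j$ contains at most $2^j$ zero-one vectors, since it projects injectively to some $j$ coordinates. Hence, if $X\ge2^a(1+\alpha)$, there are at least $(X/2)^a\ge(2^{a-1}\alpha)^a$ such tuples. This has probability at most $2^{-a(a-1)}$.

For large $n$ there are at most $2^{2\delta n^2}$ triples $(I,Q,\tau)$. So with probability $1-2^{-\Omega(n^2)}$ we have $\|\lambda_I*u_Q\|_\infty\le2^a(1+1/\alpha)/p$ for all $I$ and $Q$. As $\ln p\le n$, we can apply Proposition \ref{smooth} with $M=p/2^{|I|}$. It gives such a $Q$ with $\alpha\ge p^{-\delta}$, and hence the bound $2^{a+1}p^{2\delta}/p\le2^{\gamma n}/p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $c>0$. Choose $\gamma>0$ with $c+4\gamma<\sqrt2\,(1-c-6\gamma)$. Choose $0<\zeta<\gamma$ so small that, with $r=\lceil\zeta n\rceil$ and $n$ large, at most $2^{\gamma n}$ subsets of $[n]$ have size at most $2r$. Put
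$$k=\lceil(c+4\gamma)n\rceil,\qquad m=n-k,\qquad D_0=m(m-2\gamma n).$$
By the choice of $\gamma$,
\begin{equation}\label{gap}
D_0-k(k+1)/2=\Omega(n^2).
\end{equation}

Suppose that each capacity $N=1,p+1,\dots,(n-1)p+1$ has an algorithm of width at most $2^{cn}$. Run them side by side. The resulting algorithm has width at most $w=n2^{cn}\le2^k$ on every $x\in\Zp^n$. It has a leaf $S$ whenever $S$ is the only set with $x(S)\equiv1\pmod p$.

\step{1. The planted instance.}
Let $P_0$ be the uniform distribution on pairs $(x,S)$ with $x\in\Zp^n$ and $S\subseteq[n]$. Let $\Sigma$ be the event $x(S)\equiv 1\pmod p$, and let $P_1=P_0(\,\cdot\mid\Sigma)$. Since $P_0(\Sigma)=(1-2^{-n})/p$, every event $E$ satisfies
\begin{equation}\label{change}
P_1(E)\le2p\,P_0(E\cap\Sigma).
\end{equation}
Under $P_1$ the set $S$ is uniform among the nonempty sets. Distinct nonempty sets have independent sums, so $S$ is the only solution with probability at least $1-2^n/p\ge3/4$.

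\step{2. What a branch knows.}
A \emph{state} $\sigma$ at time $j$ is a node of level $j-1$ together with the item it reads. It records $j$ items and decisions on the first $j-1$ of them. We consider only states that occur on some instance.

The state occurs on $x$ exactly when these $j$ items are present and every other item of $x$ comes after the item read in each of the $j$ orderings. So the set $R_\sigma$ of such $x$ is a product: the read coordinates are fixed, and each unread $x_i$ ranges over a set $A_i(\sigma)$. Put
$$d_i(\sigma)=\log\frac{p}{|A_i(\sigma)|},\qquad D(\sigma)=\sum_{i\text{ unread}}d_i(\sigma).$$
Then $P_0(R_\sigma)=p^{-j}2^{-D(\sigma)}$.

Call a state at time $j\le k$ \emph{heavy} if it has at least $2^{k-j}$ children, and \emph{early} if no previous state on its path is heavy. Averaging the width bounds for levels $j-1$ and $j$ over $x$ gives
\begin{equation}\label{mass}
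\sum_{\sigma\text{ at time }j}P_0(R_\sigma)\le w,\qquad
\sum_{\text{heavy }\sigma\text{ at time }j}P_0(R_\sigma)\le w2^{j-k}.
\end{equation}
We claim that each of the following events has $P_0$-probability $2^{-\Omega(n^2)}$.

\begin{itemize}
\item[(i)] Some $x_I$ is not spread.
\item[(ii)] Some early state with $D(\sigma)>D_0$ occurs.
\item[(iii)] Some state $\sigma$ occurs for which $\vartheta(\sigma)=\prod_{i\text{ unread}}|A_i(\sigma)|/|A_i(\sigma^-)|$ is less than $2^{-\gamma nr}$. Here $\sigma^-$ is the previous state, and $A_i(\sigma^-)=\Zp$ at time $1$.
\end{itemize}

Event (i) is covered by Lemma \ref{spread}. For (ii), the number of early states at time $j$, over all instances together, is at most
$$w\,(np)^j\prod_{i=1}^{j-1}2^{k-i}\le(np)^j\,2^{k(k+1)/2}.$$
Each of those in (ii) occurs with probability below $p^{-j}2^{-D_0}$, so the claim follows from (\ref{gap}).

For (iii), condition on the occurrence of a node. It reads a given possible item $(i,y)$ with probability $\vartheta(\sigma)/|A_i(\sigma^-)|$, where $\sigma$ is the resulting state. So it produces a state as in (iii) with probability at most $n2^{-\gamma nr}$. The expected number of reading nodes is at most $nw$, and the claim follows.

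\step{3. Stopping the successful branch.}
Call an unread index \emph{low} at $\sigma$ if $d_i(\sigma)\le m-2\gamma n$. If $\sigma$ is at time $j\le k$ and $D(\sigma)\le D_0$, at most $m$ unread indices are not low. So we can fix a set $Z_\sigma$ of $k-j$ low indices. Let $F_\sigma$ consist of $Z_\sigma$ and the read indices. Then $|F_\sigma|=k$.

By (\ref{change}), with $P_1$-probability at least $3/4-o(1)$ the set $S$ is the only solution, $|S|\ge2r$, and none of (i)--(iii) happens. In that case take a path to a leaf $S$. Its state at time $k$ has a child and is therefore heavy. Let $\sigma$ be the first state on the path that is heavy or has fewer than $2r$ low indices in $S$. It is early, so $D(\sigma)\le D_0$.

Just before $\sigma$, at least $2r$ indices of $S$ were low. At most one of them has now been read. Since (iii) fails, $d_i$ has grown by more than $\gamma n$ for at most $r-1$ of them. Choose a set $J$ of $r$ of the others, and put $S_0=S\cap F_\sigma$. The triple $(\sigma,J,S_0)$ has these properties:

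\begin{itemize}
\item $\sigma$ is a state at a time $j\le k$, and $D(\sigma)\le D_0$;
\item $J$ consists of $r$ unread indices with $d_i(\sigma)\le m-\gamma n$;
\item $S_0\subseteq F_\sigma$ agrees with the decisions of $\sigma$, and either $\sigma$ is heavy or $|S_0\cap Z_\sigma|<2r$.
\end{itemize}

Call any such triple a \emph{witness}, and put $I=[n]\setminus(F_\sigma\cup J)$. Say that it \emph{fits} $(x,S)$ if $x\in R_\sigma$, $S\cap F_\sigma=S_0$, $J\subseteq S$, and $x_I$ is spread. We have shown that some witness fits with $P_1$-probability at least $3/4-o(1)$.

\step{4. Counting witnesses.}
Fix a witness and work under $P_0$. Condition on $x\in R_\sigma$, on all $x_i$ with $i\notin J$, and on $S\setminus I$. These data decide whether the witness fits. Suppose that it does. The set $S\cap I$ is still uniform. The weights $x_i$, $i\in J$, are independent and uniform on $A_i(\sigma)$. Their point masses are at most $2^{|I|}/p$, because $|I|\ge m-r\ge m-\gamma n$. Since $J\subseteq S$ and $x_I$ is spread, $\Sigma$ has conditional probability at most $2^{\gamma n}/p$. Thus
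$$P_0(\text{the witness fits, and }\Sigma)\le P_0(R_\sigma)\,2^{-k}\,2^{\gamma n}/p .$$

Given $\sigma$, there are at most $2^{\gamma n}$ choices of $J$. There are at most $2^{k-j+1}$ choices of $S_0$ if $\sigma$ is heavy, and at most $2\cdot2^{\gamma n}$ otherwise. By (\ref{change}) and (\ref{mass}),
$$P_1(\text{some witness fits})\le 2p\cdot n\,2^{\gamma n}\,(2w+2w2^{\gamma n})\,\frac{2^{\gamma n-k}}{p}\le8n^2\,2^{-\gamma n}.$$
This contradicts Step 3.
\end{proof}

\subsection{Lower bound for items without indices}\label{secanon}

The algorithm of Theorem \ref{upper} relies on the fact that there is exactly one item of each index. Now let a data item be just a weight, let an instance be a multiset, and let a node read one copy at a time. Width $2^n$ is trivially enough.

\begin{theorem}\label{anon}
For all large $n$ there is $N\le n2^{n+3}$ such that every free branching algorithm for Exact Filling $(n,N)$ on multisets of weights smaller than $2^{n+3}$ has width at least $2^{n-O(\sqrt n)}$.
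\end{theorem}

\begin{proof}
Combine algorithms for the $n$ capacities as before, and let $w$ be the total width. We may assume $w\le2^n$. Keep $P_0$ and $P_1$, and put $m=\lceil\sqrt n\rceil+1$. For every node $u$ that occurs on some instance there is a set $A_u\subseteq\Zp$ such that $u$ occurs exactly when its read weights are present and all remaining weights lie in $A_u$. Let $\alpha_u=|A_u|/p$.

Fix $F\subseteq[n]$ with $|F|\le n-m$, fix $x_F$, and consider the nodes whose multiset of read weights is $x_F$. Filling all other positions with one weight $z$ shows that at most $w$ of their sets $A_u$ contain $z$. So $\sum_u\alpha_u\le w$. Given $x_F$, such a node occurs with probability $\alpha_u^{n-|F|}$. Hence one with $\alpha_u<2^{-5\sqrt n}$ occurs with probability at most $w2^{-5n}$. Sum over $F$ and use (\ref{change}). With $P_1$-probability at least $3/4-o(1)$, no such node occurs on the levels up to $n-m$, the weights are distinct, and $S$ is the only solution.

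In that case follow a path to $S$. Stop at the first node $u$ that is on level $n-m$ or leaves exactly one element of $S$ unread. Given $u$ and the positions of its read weights, there are at most $\max(n,2^m)=2^m$ possible sets $S$, and each has an unread element.

Now fix a node $u$ with $\alpha_u\ge2^{-5\sqrt n}$. Under $P_0$, condition on the event that $u$ occurs and none of its read weights is repeated, and on their positions. The unread weights are independent and uniform on a set of size at least $\alpha_up-n\ge\alpha_up/2$. So each possible $S$ satisfies $\Sigma$ with probability at most $2\cdot2^{5\sqrt n}/p$. At most $nw$ nodes on these levels occur on any instance, and therefore
$$3/4-o(1)\le2p\cdot nw\cdot2^{m-n}\cdot2\cdot2^{5\sqrt n}/p .$$
Hence $w/n\ge2^{n-O(\sqrt n)}$.
\end{proof}

\subsection{Lower bound for approximation algorithms}

For adaptive BT algorithms of ratio $1-\epsilon$, the lower bound in \cite{A} is about $(1/\epsilon)^{0.315}$ and that in \cite{L5} is about $(1/\epsilon)^{0.420}$. Their integrality argument gives the following in the stronger model.

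\begin{theorem}
For every $c<2-\sqrt2$ and all small $\epsilon>0$ there are $n$ and $N$ such that every free branching algorithm of ratio $1-\epsilon$ for Simple Knapsack with $n$ items and capacity $N$ has width at least $(1/\epsilon)^c$.
\end{theorem}

\begin{proof}
Take the largest $n$ with $n2^{n+3}<1/\epsilon$, so that $2^n=(1/\epsilon)^{1-o(1)}$. Apply Theorem \ref{lower} with a constant between $c$ and $2-\sqrt2$. Its capacity satisfies $(1-\epsilon)N>N-1$, so the algorithm solves Exact Filling $(n,N)$.
\end{proof}

\section{Proof of the Convolution Inequality}\label{secsmooth}

Proposition \ref{smooth} is a statement of Freiman type. The pigeonhole principle gives an iterated sum with doubling $\exp(O(\ln p/\ln\ln p))$. For such doubling, the bound of Raghavan \cite{R} for the Freiman--Ruzsa theorem gives rank $O(\ln p)$, whereas we need $o(\ln p)$. So we argue directly, using the large number of factors.

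Lemma \ref{fibre} is a variant of the asymmetric and entropic Balog--Szemer\'edi--Gowers theorems \cite{TV,T}, with conditioning on a sum as in \cite{GGMT}. Lemma \ref{periods} combines the entropy method for random walks \cite{KV} with the sampling argument of Croot and Sisask \cite{CS}, which we apply to the logarithm of the density of the walk.

Here entropy $H$, mutual information $I$ and divergence $\KL$ use natural logarithms, $\TV$ is total variation distance, and $\Lambda=\ln p$. All $o(1)$ terms are for $p\to\infty$, uniformly in the distributions. For independent $A,B,C$ we use $H(A+B)-H(A)=I(B;A+B)\ge0$ and the standard inequality
\begin{equation}\label{sub}
H(A+B+C)-H(A+B)\le H(A+C)-H(A),
\end{equation}
which follows from this identity by data processing.

\subsection{From a large point mass to a small entropy increment}

\begin{lemma}\label{fibre}
For all $\zeta,\theta\in(0,1)$ there is $C>0$ such that the following holds for large $p$. Let $\lambda,\mu$ be distributions on $\Zp$ with $\|\mu\|_\infty\le1/M$. Let $r=\lceil\zeta\Lambda\rceil$ and $\beta=\|\lambda*\mu^{*r}\|_\infty$. Then there are a distribution $\omega$ and independent variables $W,X$, where $X$ and $-X$ have the same law, such that
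$$H(X)\ge\ln M-3\theta\Lambda,\qquad H(W+X)\le H(W)+C,$$
$$\Pr[(\lambda*\omega)(W)\ge\beta p^{-\theta}]\ge1/2 .$$
\end{lemma}

\begin{proof}
Let $F_j=\lambda*\mu^{*j}$ and choose $\tau$ with $F_r(\tau)=\beta$. Note that $\beta\ge1/p$. Draw $(V_0,X_1,\dots,X_r)$ from $\lambda\times\mu^{r}$ conditioned on $V_r=\tau$, where $V_j=V_0+X_1+\dots+X_j$. This law is invariant under permutations of the $X_i$. Since $\Pr[V_j=v]=F_j(v)\mu^{*(r-j)}(\tau-v)/\beta$, we have
\begin{equation}\label{level}
\Pr[F_j(V_j)<\beta p^{-\theta}]\le p^{-\theta}.
\end{equation}

The divergence of $(V_j,X_{j+1},\dots,X_r)$ from $\mathrm{law}(V_j)\times\mu^{r-j}$ is at most $H(V_j)+\ln(1/\beta)\le2\Lambda$. For $j,s\le r/2$ there are at least $r/(4s)$ disjoint blocks of $s$ steps after time $j$, all with the same joint law with $V_j$. Divergence from a product measure is superadditive. Applying this conditionally on $V_j$ gives
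\begin{equation}\label{block}
\KL\big(V_j,X_{j+1},\dots,X_{j+s}\,\big\|\,\mathrm{law}(V_j)\times\mu^s\big)\le8s/\zeta .
\end{equation}

Let $g(t)=H(X_1+\dots+X_t)$. By (\ref{block}), $g(1)\ge\ln M-8/\zeta$. Let $t$ be the first of $1,2,4,\dots$ with $g(2t)\le g(t)+\theta\Lambda$. Then $t\le2^{1/\theta}$ and $g(t)\ge g(1)$. By telescoping, some multiple $j\le r/2$ of $t$ has $H(V_{j+t})-H(V_j)\le2t/\zeta$. Put
$$Y=V_{j+t}-V_j,\qquad Y'=V_{j+2t}-V_{j+t},\qquad U=Y+Y'.$$
By (\ref{block}), both $I(V_j;U)$ and $I(Y;Y')$ are at most $16t/\zeta$. Hence, for large $p$,
\begin{gather*}
H(Y\mid U)=2g(t)-I(Y;Y')-g(2t)\ge\ln M-2\theta\Lambda,\\
H(V_j+Y\mid U)-H(V_j\mid U)\le H(V_{j+t})-H(V_j)+I(V_j;U)\le18t/\zeta .
\end{gather*}

The probability that $(V_j,Y,U)=(v,y,u)$ is
$$F_j(v)\,\mu^{*(r-j-2t)}(\tau-v-u)\cdot\mu^{*t}(y)\,\mu^{*t}(u-y)/\beta .$$
So, given $U=u$, the variables $W=V_j$ and $X=Y-u/2$ are independent and $X$ is symmetric. Take $\omega=\mu^{*j}$ and $C=36\cdot2^{1/\theta}/(\zeta\theta)$, and draw $u$ from the law of $U$.

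Since $0\le H(Y\mid U=u)\le\Lambda$, the first conclusion holds with probability at least $\theta$. By Markov's inequality, the second fails with probability at most $\theta/2$. By (\ref{level}), the third fails with probability at most $2p^{-\theta}<\theta/2$. So some $u$ satisfies all three.
\end{proof}

\subsection{Almost periods of a random walk}

\begin{lemma}\label{periods}
For all $\xi,\eta>0$ and $\theta\in(0,1/2)$ the following holds for large $p$. Let $\mu$ be a symmetric distribution on $\Zp$, and let $\pi_s=e^{-s}\sum_{j\ge0}s^j\mu^{*j}/j!$. Then for some $0\le s\le\xi\Lambda$ the set
$$Z=\{z:\TV(\pi_s,\pi_s(\cdot+z))\le\eta\}$$
satisfies $\ln|Z|\ge H(\mu)-4\theta\Lambda$.
\end{lemma}

\begin{proof}
We may assume $\mu(0)<1$, so that $\pi_s>0$ everywhere for $s>0$. Put
$$\phi^s_v(x)=\ln\frac{\pi_s(v+x)}{\pi_s(v)},\qquad
\kappa_s(x)=-\E_{v\sim\pi_s}\phi^s_v(x)=\KL(\pi_s\,\|\,\pi_s(\cdot+x)).$$
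By symmetry $\kappa_s(-x)=\kappa_s(x)$. By data processing, $\kappa_s(x)$ does not increase with $s$.

\step{1. The function $\phi$ is almost additive.}
Let $f(s)=H(\pi_s)$ and
$$\Delta(v,x,x')=\phi^s_{v+x}(x')-\phi^s_v(x')
=\ln\frac{\pi_s(v+x+x')\,\pi_s(v)}{\pi_s(v+x)\,\pi_s(v+x')}.$$
Take $v\sim\pi_s$ and $x,x'\sim\mu$ independent. From $\dot\pi_s=\pi_s*\mu-\pi_s$ we get $f'(s)=\E\kappa_s(x)\ge0$ and $\sum\ddot\pi_s\ln\pi_s=\E\Delta$. Summing over $v+x+x'$ in place of $v$, we also get
$$\E e^{-\Delta}=\sum(\pi_s*\mu)^2/\pi_s=1+\sum\dot\pi_s^2/\pi_s .$$
Therefore
$$-f''(s)=\sum\ddot\pi_s\ln\pi_s+\sum\dot\pi_s^2/\pi_s=\E\,[e^{-\Delta}-1+\Delta]\ge0 .$$

Put $s_0=\xi\Lambda/4$. By concavity $f'(s_0)\le\Lambda/s_0=4/\xi$. Hence some $s\in[3s_0,4s_0]$ has $-f''(s)\le4/(\xi s_0)=o(1)$. Fix this $s$ and write $\pi=\pi_s$ and $\phi=\phi^s$. Then $\Delta\to0$ in probability.

Let $x_1,x_2,\dots$ be independent samples from $\mu$ and let $v_i=v+x_1+\dots+x_i$. A Poisson variable of mean $s$ and its shift by one are at distance $O(s^{-1/2})$. So, for fixed $i$, the law of $v_i$ is within $o(1)$ of $\pi$. Thus, for every fixed $l$,
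\begin{equation}\label{add}
\phi_v(x_1+\dots+x_l)-\sum_{j\le l}\phi_v(x_j)=\sum_{i<j\le l}\Delta(v_{i-1},x_i,x_j)\longrightarrow0
\end{equation}
in probability.

\step{2. Moment bounds.}
Let $C_1=4/(\xi\theta)$ and $G=\{x:\kappa_{s_0}(x)\le C_1\}$. Then $\mu(G)\ge1-\theta$. Let $\mu'$ be $\mu$ conditioned on $G$. We have $H(\mu')\ge H(\mu)-\theta\Lambda-\ln2$. Since $\mu'\le2\mu$, relation (\ref{add}) also holds for samples from $\mu'$.

Fix $x\in G$ and $u>0$. At every time $\E_ve^{\phi_v(x)}=1$, so $\Pr_v[\phi_v(x)>u]\le e^{-u}$. In particular, the positive part of $\phi_v^{s_0}(x)$ has mean at most $1$, and its negative part has mean at most $C_1+1$.

Write $\pi_{s_0}=a+b$, where $b$ is the restriction to $\{v:\phi_v^{s_0}(x)<-u\}$. Then $b$ has mass at most $(C_1+1)/u$, and $a\le e^u\pi_{s_0}(\cdot+x)$. Consequently
$$\pi=(a+b)^{*3}*\pi_{s-3s_0}\le b^{*3}*\pi_{s-3s_0}+3e^u\,\pi(\cdot+x).$$
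Where $\phi_v(x)<-u-\ln6$, the last term is less than $\pi(v)/2$. So this set has $\pi$-mass at most $2(C_1+1)^3/u^3$. The two tail bounds give a constant $C_2=C_2(\xi,\theta)$ with
\begin{equation}\label{second}
\E_v\,\phi_v(x)^2\le C_2 .
\end{equation}
Also $\E_v[e^{\phi_v(x)}\phi_v(x)]=\kappa_s(-x)\le C_1$, and $ye^y\ge-1$ for all $y$. So for $B>0$,
\begin{equation}\label{ui}
\E_v\big[e^{\phi_v(x)}\mathbf 1\{\phi_v(x)>B\}\big]\le(C_1+1)/B .
\end{equation}

\step{3. Sampling.}
Put $\rho=\theta\eta/3$, $B=(C_1+1)/\rho$ and $A=\lceil64C_2e^B/\rho^3\rceil$. Let $\iota(t)=H(\mu'^{*(t+1)})-H(\mu'^{*t})$. Since $\sum_t\iota(t)\le\Lambda$, comparison with the harmonic series gives an integer $1\le t\le\lceil e^{A/\theta}\rceil$ with $At\,\iota(t)\le\theta\Lambda$.

Take $X\sim\mu'$, $Y_1,\dots,Y_{At}\sim\mu'^{*t}$ and $v\sim\pi$, all independent. Let $\mathcal C=(X+Y_1,\dots,X+Y_{At})$. Its entries are independent given $X$, so
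$$I(X;\mathcal C)\le At\,\iota(t)\le\theta\Lambda .$$
Consider
$$\psi(v,\mathcal C)=\frac1{At}\sum_{j=1}^{At}\phi_v(X+Y_j)-t\,\E_{x\sim\mu'}\phi_v(x).$$
Write each $Y_j$ as a sum of $t$ independent samples. By (\ref{add}), up to an error that tends to $0$ in probability, $\psi(v,\mathcal C)-\phi_v(X)$ is $1/(At)$ times a sum of $At^2$ terms that are independent and centred given $v$. By (\ref{second}), this normalized sum has second moment at most $C_2/A$. Hence
$$\Pr[\,|\psi(v,\mathcal C)-\phi_v(X)|>\rho/2\,]\le16C_2/(A\rho^2)+o(1).$$

Let $X'$ be a fresh sample from the law of $X$ given $\mathcal C$. It satisfies the same bound. So the event $\mathcal E=\{|\phi_v(X)-\phi_v(X')|>\rho\}$ has probability at most $\rho e^{-B}$ for large $p$. Using (\ref{ui}),
\begin{align*}
\E\,\TV(\pi(\cdot+X),\pi(\cdot+X'))
&=\E\big[e^{\phi_v(X)}\big(1-e^{\phi_v(X')-\phi_v(X)}\big)_+\big]\\
&\le\rho+e^B\Pr[\mathcal E]+(C_1+1)/B\le\theta\eta .
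\end{align*}
Thus $\Pr[X-X'\notin Z]\le\theta$, and
\begin{align*}
\ln|Z|+\theta\Lambda+\ln2&\ge H(X-X')\ge H(X\mid X',\mathcal C)\\
&=H(X\mid\mathcal C)\ge H(\mu)-2\theta\Lambda-\ln2 .
\end{align*}
For large $p$ this gives the claim.
\end{proof}

\subsection{Building the progression}

\begin{proof}[Proof of Proposition \ref{smooth}]
Assume $\delta<1$ and put $\theta=\delta/10$. Deleting factors can only increase the left side, so we may assume $\zeta\le\theta$ and $r=\lceil\zeta\Lambda\rceil$. Let $\mu=\frac1r\sum_i\mu_i$ and $\beta=\|\lambda*\mu^{*r}\|_\infty$. Since $\mu_1*\dots*\mu_r\le(r^r/r!)\,\mu^{*r}$,
\begin{equation}\label{avg}
\|\lambda*\mu_1*\dots*\mu_r\|_\infty\le e^r\beta\le e\,p^{\theta}\beta .
\end{equation}

Take $\omega,W,X$ and $C$ from Lemma \ref{fibre}. Fix a power of two $K$ with $\ln K\ge1/\theta$. Apply Lemma \ref{periods} to the law of $X$, with $\xi=\theta/C$ and $\eta=1/K$. We get $\pi_s$ and a set $Z$ with $|Z|\ge Mp^{-7\theta}$.

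Choose a maximal sequence $z_1,\dots,z_h\in Z$ for which the $K^h$ sums $\sum a_iz_i$, $0\le a_i<K$, are distinct. Let $Q$ be the set of these sums. Then $h\le\Lambda/\ln K\le\theta\Lambda$. By maximality, each $z\in Z$ satisfies $az=\sum a_iz_i$ for some $0<a<K$ and $|a_i|<K$. As $p>K$ is prime, $|Z|\le K(2K)^h$. So
$$|Q|\ge|Z|/(K2^h)\ge Mp^{-\delta}.$$

Take $\Pi\sim\pi_s$ and $U\sim u_Q$, independent of each other and of $W$. We can write $U=\sum_{i\le h}\sum_{0\le l<\log K}b_{il}2^lz_i$ with independent fair bits $b_{il}$. For a fair bit $b$, a maximal coupling shows that
$$H(\Pi+bz)-H(\Pi)=I(b;\Pi+bz)\le\TV(\pi_s,\pi_s(\cdot+z)).$$
For $z=2^lz_i$ the right side is at most $2^l/K$. By (\ref{sub}), $H(\Pi+U)-H(\Pi)\le h\le\theta\Lambda$.

The variable $\Pi$ is a sum of a Poisson number of independent copies of $X$. Conditioning on this number and using (\ref{sub}) gives $H(W+\Pi)\le H(W)+Cs+O(\ln\Lambda)$, where $Cs\le\theta\Lambda$. One more use of (\ref{sub}) yields
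$$I(U;W+U)\le H(W+\Pi+U)-H(W)\le3\theta\Lambda .$$

Let $E=\{v:(\lambda*\omega)(v)\ge\beta p^{-\theta}\}$. Let $U'$ be an independent copy of $U$, and put $q=\Pr[W+U-U'\in E]$. The set $\{(y,u):y-u\in E\}$ has probability at least $1/2$ under the law of $(W+U,U)$, and probability $q$ under the product of its marginals. By data processing, $\frac12\ln(1/q)-\ln2\le3\theta\Lambda$, so $q\ge p^{-6\theta}/4$. Finally,
$$\|\lambda*u_Q\|_\infty\ge\|\lambda*\omega*u_Q\|_\infty\ge\E\,(\lambda*\omega)(W+U-U')\ge\beta p^{-7\theta}/4 .$$
Together with (\ref{avg}), this proves the proposition for large $p$.
\end{proof}

\section{Discussion}

With free branching, the Knapsack Search Problem on numbers of polynomial length has width exponent $2-\sqrt2$ for indexed items, and exponent $1$ for multisets of items. The lower bounds also hold for optimization, but the algorithm of Theorem \ref{upper} needs to know the goal.

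For Simple Knapsack with indexed $(n+3)$-bit weights, Step 3 of that algorithm can learn the last $n-k$ weights completely once $k(k+1)/2\ge(n-k)(n+3)$. So the exponent of this optimization problem lies between $2-\sqrt2$ and $\sqrt3-1$. Is optimization strictly harder than search in this model? It is also open whether Theorem \ref{lower} remains true when branches are allowed to merge.

\end{document}
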